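\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{statement}{Statement}
\newcommand{\E}{\mathbf{E}}

\title{A Short Proof of the Convergence Rate Guarantee\\ for Poisson-Minibatching Gibbs Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Poisson-Gibbs samples from a graphical model while reading only a random subset of its factors at each step. Zhang and De Sa proved that it is reversible and that its spectral gap is at least $\exp(-4L^2/\lambda)$ times that of plain Gibbs sampling, where $L$ is the local maximum energy and $\lambda\ge 2L$ is the minibatch parameter. In this paper, we derive their theorem from one use of the Cauchy--Schwarz inequality and the power series of the exponential. The proof works for every $\lambda>0$ and replaces the constant $4$ by $1/4$, which is optimal. The same calculation recovers their guarantees for Metropolis--Hastings and for continuous state spaces.
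\end{abstract}

\section{Introduction}

A step of Gibbs sampling reads every factor attached to the variable being updated, which is expensive in a densely connected model. Minibatching lowers the cost by reading a random subset. De Sa, Chen and Wong~\cite{dcw} gave minibatched Gibbs samplers with convergence guarantees. Zhang and De Sa~\cite{zd} then introduced \emph{Poisson-Gibbs}, which uses only local information and needs no Metropolis--Hastings (M-H) correction. Their main theorem~\cite[Theorem~1]{zd} shows that a minibatch parameter of order $L^2$ loses only a constant factor in the spectral gap.

In this paper, we give a simpler proof of that theorem. The obstacle is that the transition probability contains a normalizing constant that depends on the minibatch. The proof in~\cite{zd} changes measure to state-independent Poisson variables, applies Jensen's inequality, and evaluates a moment generating function. It must then expand and bound a rational function of the factor values at three different states. We instead scale the normalizing constant so that it is a probability distribution over minibatches. Cauchy--Schwarz then eliminates it, and the sum that remains has a closed form.

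The ingredients are classical. The augmented distribution of~\cite{zd} makes each update a data augmentation step~\cite{tw,lwk}, and the remaining sum is a Hellinger affinity~\cite[Section~2.4]{tsy}. The closest general result we know is due to Ordentlich and Polyanskiy~\cite[Eq.~(2)]{op}. They bound the contraction coefficient of a channel with countably many inputs by one minus its least squared affinity, and this implies a spectral gap bound for data augmentation. Their proof combines an extreme-point reduction to binary inputs with a separate analysis of binary channels. Our inequality~\eqref{eq:cs} is a pointwise counterpart that needs neither step. We claim no priority for so elementary an inequality, but we know of no earlier use of it for Poisson-Gibbs. Yuan and Wang~\cite{yw}, building on Wang~\cite{wang}, simplified the analysis of the M-H variant by comparing the laws of the auxiliary variables at two states. The random normalizing constant does not arise in that variant.

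Our contributions, compared with~\cite{zd} in Table~\ref{tab}, are these:
\begin{itemize}
\item We give a short, self-contained proof of the Poisson-Gibbs theorem, with no restriction on $\lambda$.
\item We show that the constant produced by this proof is optimal.
\item We derive the other three spectral gap bounds of~\cite{zd} from the same calculation.
\end{itemize}

\begin{table}[t]
\centering
\begin{tabular}{lll}
\toprule
\textbf{Algorithm} & \textbf{Zhang and De Sa} & \textbf{This paper}\\
\midrule
Poisson-Gibbs & $\exp(-4L^2/\lambda)$ & $\kappa$\\
Poisson-MH & $\frac12\exp(-L^2/(\lambda+L))$ & $1-\sqrt{1-\kappa}\ \ (\ge\kappa/2)$\\
PGDA, PGITS & $(1-4\sqrt F)\exp(-4L^2/\lambda)$ & $(1-F)_+^2\,\kappa$\\
\bottomrule
\end{tabular}
\caption{Lower bounds on the ratio of the minibatched spectral gap to the plain one. Here $\kappa\ge\exp(-L^2/(4\lambda+L))$ is defined in~\eqref{eq:kappa}, and $F$ is the interpolation error term of Theorem~\ref{thm:cont}.}
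\label{tab}
\end{table}

\subsection{Preliminaries and Definitions}

There are $n$ variables with values in a set $\mathcal X$ carrying a finite measure $dv$, such as a finite set with counting measure or a bounded interval with Lebesgue measure. A finite set $\Phi$ of factors defines the target density
\[
\textstyle \pi(x)\propto\exp\big(\sum_{\phi\in\Phi}\phi(x)\big),\qquad x\in\Omega=\mathcal X^n .
\]
Each factor comes with a bound $M_\phi>0$ such that $0\le\phi\le M_\phi$. Let $A[i]$ be the set of factors involving variable $i$, and let $L=\max_i\sum_{\phi\in A[i]}M_\phi$. Plain Gibbs sampling picks $i$ uniformly and redraws $x(i)$ from its conditional distribution under $\pi$.

The spectral gap of a $\pi$-reversible transition kernel $T$ is
\begin{equation}\label{eq:gap}
\inf_{g:\ \operatorname{Var}_\pi(g)=1}\ \frac12\iint\big(g(x)-g(y)\big)^2\,\pi(dx)\,T(x,dy).
\end{equation}
We write $\bar\gamma$ for the gap of a minibatched chain and $\gamma$ for the gap of the corresponding plain chain. For $\lambda>0$, set
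\begin{equation}\label{eq:kappa}
\kappa=\exp\Big(-\big(\sqrt{\lambda+L}-\sqrt\lambda\big)^2\Big)
=\exp\bigg(-\frac{L^2}{(\sqrt{\lambda+L}+\sqrt\lambda)^2}\bigg)
\ge\exp\bigg(-\frac{L^2}{4\lambda+L}\bigg).
\end{equation}
Finally, $c_+$ means $\max(c,0)$.

\section{Poisson-Minibatching Gibbs Sampling}\label{sec:pg}

From state $x$, one iteration of Poisson-Gibbs~\cite[Algorithm~2]{zd} does the following.
\begin{enumerate}
\item Pick $i$ uniformly from $\{1,\dots,n\}$.
\item For $\phi\in A[i]$, draw independent counts $s_\phi\sim\operatorname{Poisson}(\lambda M_\phi/L+\phi(x))$.
\item Writing $\phi(v)$ for the value of $\phi$ when $x(i)$ is replaced by $v$, redraw $x(i)$ from the density proportional to $\exp(U_v)$, where
\[
U_v=\sum_{\phi\in A[i]}s_\phi\log\Big(1+\frac{L}{\lambda M_\phi}\phi(v)\Big).
\]
\end{enumerate}
Only factors with $s_\phi>0$ enter the last step, and on average there are at most $\lambda+L$ of them.

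\begin{theorem}\label{thm:main}
For every $\lambda>0$, Poisson-Gibbs is reversible with stationary distribution $\pi$, and
\[
\bar\gamma\ \ge\ \kappa\cdot\gamma\ \ge\ \exp\Big(-\frac{L^2}{4\lambda}\Big)\cdot\gamma .
\]
\end{theorem}

This contains~\cite[Theorem~1]{zd}, which asserts reversibility and, for $\lambda\ge2L$, the bound $\bar\gamma\ge\exp(-4L^2/\lambda)\gamma$. At $\lambda=L^2$, a setting used in the experiments of~\cite{zd}, the guaranteed ratio rises from $e^{-4}\approx0.02$ to $e^{-1/4}\approx0.78$.

The idea is that $s$ is a noisy observation of $x(i)$, and step 3 samples from the posterior given that observation. If the laws of $s$ at different values of $x(i)$ overlap well, the update mostly forgets the old value, as a plain Gibbs update does. The entire proof is in Appendix~\ref{app:main}. A two-state example shows that it gives the right constant.

\begin{statement}\label{st:sharp}
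For all $L,\lambda>0$ there is a factor graph with local maximum energy $L$ on which $\gamma=1$ and
\[
\bar\gamma\le1-\frac{L^2}{4\lambda+2L+L^2}.
\]
Hence no constant smaller than $1/4$ can be used in Theorem~\ref{thm:main}, even if we assume $\lambda\ge2L$.
\end{statement}

\paragraph{Application to Metropolis--Hastings.}
Let $q$ be a proposal kernel, and let $J(x,y)$ be the density of $\pi(dx)q(x,dy)$ with respect to a symmetric measure on $\Omega^2$. When $q$ has a density, $J(x,y)=\pi(x)q(y|x)$. Poisson-MH draws the counts of step 2 for all $\phi\in\Phi$; call their joint law $p_x$. It proposes $y$ from $q$ and accepts with probability
\[
\min\bigg(1,\frac{J(y,x)\,p_y(s)}{J(x,y)\,p_x(s)}\bigg).
\]
In this setting $L$ must satisfy $\sum_{\phi:\,\phi(x)\ne\phi(y)}M_\phi\le L$ for every proposed move. The local maximum energy works for single-site proposals. The value $L=\sum_{\phi\in\Phi}M_\phi$, which is the one used in the proof of~\cite[Theorem~2]{zd}, works for all proposals.

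\begin{theorem}\label{thm:mh}
For every $\lambda>0$, Poisson-MH is reversible with stationary distribution $\pi$. If $\gamma$ is the gap of plain M-H with proposal $q$, then
\[
\bar\gamma\ \ge\ \big(1-\sqrt{1-\kappa}\big)\cdot\gamma\ \ge\ \frac12\exp\Big(-\frac{L^2}{4\lambda+L}\Big)\cdot\gamma .
\]
\end{theorem}

\section{Poisson-Gibbs on Continuous State Spaces}

When $\mathcal X=[a,b]$, step 3 may be hard to carry out exactly. Zhang and De Sa approximate $\exp(U)$ by a polynomial $\tilde f$. For $m\ge1$, let $I_m$ denote polynomial interpolation at the Chebyshev points $\cos(l\pi/m)$, $0\le l\le m$, mapped affinely to $[a,b]$. Their two algorithms take
\[
\text{PGITS:}\quad\tilde f=I_m\exp(U),\qquad\qquad
\text{PGDA:}\quad\tilde f=I_k\exp(I_mU).
\]
From the current value $u$, both propose $v$ with density proportional to $\tilde f$ and accept with probability $\min\big(1,\,e^{U_v}\tilde f(u)/(e^{U_u}\tilde f(v))\big)$.

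This step presupposes $\tilde f\ge0$, as does the analysis in~\cite{zd}. For a minibatch where that fails, we allow any update that is reversible for the density proportional to $\exp(U)$, such as keeping $u$. The result does not depend on this choice.

For $\rho>1$, let $E_\rho$ be the open Bernstein ellipse $\{(z+z^{-1})/2:\rho^{-1}<|z|<\rho\}$, mapped affinely so that its foci are $a$ and $b$. Put $\eta_j=4\rho^{-j/2}/(\sqrt\rho-1)$.

\begin{theorem}\label{thm:cont}
Suppose that each factor, as a function of any one variable with the others fixed in $[a,b]$, extends analytically to $E_\rho$ with $|\phi|\le M_\phi$. Then PGITS and PGDA are reversible with stationary distribution $\pi$, and
\[
\bar\gamma\ge(1-F)_+^2\cdot\kappa\cdot\gamma
\]
in each of the following cases:
\begin{enumerate}
\item[(a)] PGITS, with $\lambda\ge L$ and $F=4e^{2L}\rho^{-m}/(\rho-1)$;
\item[(b)] PGDA, with $\lambda\ge3L$, $\eta_m\le1$ and $F=\eta_ke^{8L}+e^{4L\eta_m}-1$.
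\end{enumerate}
\end{theorem}

Theorems~5 and~4 of~\cite{zd} assume $\lambda\ge2L$ and $\lambda\ge4L/\log2$ respectively. They give the factor $(1-4\sqrt F)\exp(-4L^2/\lambda)$ with these same values of $F$. Since $(1-F)_+^2\ge(1-4\sqrt F)_+$, both follow from Theorem~\ref{thm:cont}. We estimate the interpolation error as in~\cite{zd}. The simplification is in averaging that error over minibatches: a weight in the Cauchy--Schwarz step replaces the conditioning on the minibatch size, the truncation, and the tail bound.

\section{Conclusion}

The convergence guarantee for Poisson-Gibbs comes down to the overlap between two products of Poisson laws, which can be computed exactly. This shortens the proof and yields the optimal constant. The Cauchy--Schwarz step uses nothing about the Poisson distribution, so it also applies to other auxiliary variables whose affinity can be bounded.

\appendix
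\bigskip
\begin{center}\Large\bfseries Supplementary Material\end{center}

\section{Poisson-Gibbs with Exact Conditional Sampling}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Fix $i$ and the values of the other variables, and let $\phi$ range over $A[i]$. Plain Gibbs draws the new value from the density $\mu(v)\propto\prod_\phi e^{\phi(v)}$. When $x(i)=v$, the counts have law
\[
p_v(s)=\prod_\phi e^{-r_\phi(v)}\frac{r_\phi(v)^{s_\phi}}{s_\phi!},
\qquad r_\phi(v)=\frac{\lambda M_\phi}{L}+\phi(v).
\]
In the product $\mu(v)p_v(s)$ the terms $e^{\pm\phi(v)}$ cancel, so as a function of $v$ it is proportional to $\exp(U_v)$. Step 3 therefore samples from
\[
\mu(v|s)=\frac{\mu(v)p_v(s)}{\bar p(s)},\qquad\text{where}\quad
\bar p(s)=\int\mu(v)p_v(s)\,dv>0,\qquad\sum_s\bar p(s)=1 .
\]
So the density of a move from $u$ to $v$ is $\mu(v)R(u,v)$, where $R(u,v)=\sum_sp_u(s)p_v(s)/\bar p(s)$. Since $R$ is symmetric, each single-site update is $\pi$-reversible, and so is their average over $i$.

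By Cauchy--Schwarz,
\begin{equation}\label{eq:cs}
R(u,v)=\bigg(\sum_s\frac{p_u(s)p_v(s)}{\bar p(s)}\bigg)\bigg(\sum_s\bar p(s)\bigg)
\ \ge\ \bigg(\sum_s\sqrt{p_u(s)p_v(s)}\bigg)^2 .
\end{equation}
The last sum factors over $\phi$. A factor with rates $\alpha=r_\phi(u)$ and $\beta=r_\phi(v)$ contributes
\[
\sum_{j\ge0}e^{-(\alpha+\beta)/2}\,\frac{(\sqrt{\alpha\beta})^j}{j!}=e^{-(\sqrt\alpha-\sqrt\beta)^2/2}.
\]
Both rates lie between $\lambda M_\phi/L$ and $(\lambda+L)M_\phi/L$, and $\sum_\phi M_\phi\le L$. Hence
\begin{equation}\label{eq:aff}
\bigg(\sum_s\sqrt{p_u(s)p_v(s)}\bigg)^2
\ \ge\ \exp\bigg(-\sum_\phi\frac{M_\phi}{L}\big(\sqrt{\lambda+L}-\sqrt\lambda\big)^2\bigg)\ \ge\ \kappa .
\end{equation}
Thus $R\ge\kappa$, so the Poisson-Gibbs kernel is at least $\kappa$ times the plain Gibbs kernel. By~\eqref{eq:gap}, $\bar\gamma\ge\kappa\gamma$, and~\eqref{eq:kappa} gives the second inequality.
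\end{proof}

\subsection{Proof of Statement~\ref{st:sharp}}

\begin{proof}
Take one variable with values $\pm1$ and two factors $\phi_\pm(x)=\frac L2\mathbf 1\{x=\pm1\}$, each with $M_\phi=L/2$. Then $\pi$ is uniform and $\gamma=1$. Let $X\sim\pi$, and let $X'$ be the next state of Poisson-Gibbs. Given $s$, the two states are independent with the same law. So~\eqref{eq:gap} gives $1-\bar\gamma=\E[XX']=\E\big[\E[X|s]^2\big]$.

Given $X$, the difference $W=s_{\phi_+}-s_{\phi_-}$ has mean $XL/2$ and variance $\lambda+L/2$. Since $W$ is a function of $s$, Cauchy--Schwarz yields
\[
1-\bar\gamma\ \ge\ \frac{\E[XW]^2}{\E[W^2]}=\frac{L^2/4}{\lambda+L/2+L^2/4}.
\]
For fixed $L$ and $0\le c<1/4$, the right side exceeds $cL^2/\lambda$ once $\lambda$ is large. Then $\bar\gamma<1-cL^2/\lambda\le\exp(-cL^2/\lambda)\gamma$.
\end{proof}

\section{Poisson-Gibbs on Continuous State Spaces}

\subsection{Approximate Conditional Sampling}

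We keep the notation of Appendix~\ref{app:main}. Let $B=\sum_{\phi\in A[i]}s_\phi$, and let $N\sim\operatorname{Poisson}(\lambda+L)$.

\begin{lemma}\label{lem:weight}
PGITS and PGDA are $\pi$-reversible. Suppose there is a nondecreasing function $\epsilon$ such that, in every update, $|\tilde f(v)e^{-U_v}-1|\le\epsilon(B)$ for all $v\in[a,b]$. Then $\bar\gamma\ge\big(1-\E[\epsilon(N)]\big)_+^2\,\kappa\gamma$.
\end{lemma}

\begin{proof}
Given $s$, the polynomial $\tilde f$ does not depend on the current value $u$. The update $K_s$ is an M-H step for $\mu(\cdot|s)$, or the permitted fallback, so it is reversible for $\mu(\cdot|s)$. Therefore
\[
\mu(du)\sum_sp_u(s)K_s(u,dv)=\sum_s\bar p(s)\,\mu(du|s)K_s(u,dv)
\]
is symmetric in $u$ and $v$, which proves reversibility.

Write $\epsilon=\epsilon(B)$. If $\epsilon<1$, then $\tilde f>0$, and accepted moves have density
\[
\frac{e^{U_v}}{\int\tilde f}\,\min\big(\tilde f(v)e^{-U_v},\,\tilde f(u)e^{-U_u}\big)
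\ \ge\ \frac{1-\epsilon}{1+\epsilon}\,\mu(v|s)\ \ge\ (1-\epsilon)^2\mu(v|s).
\]
After averaging over $s$, the single-site kernel is at least $\mu(dv)$ times
\[
\sum_s(1-\epsilon)_+^2\,\frac{p_u(s)p_v(s)}{\bar p(s)}
\ \ge\ \bigg(\sum_s(1-\epsilon)_+\sqrt{p_u(s)p_v(s)}\bigg)^2,
\]
where we used Cauchy--Schwarz as in~\eqref{eq:cs}. By~\eqref{eq:aff}, the measure $\sqrt{p_up_v}$ has total mass at least $\sqrt\kappa$. Once normalized, it is the law of independent Poisson variables with rates $\sqrt{r_\phi(u)r_\phi(v)}$. Under that law $B$ is Poisson with mean at most $\lambda+L$, so it is stochastically dominated by $N$. The right side is therefore at least $\kappa\,(1-\E[\epsilon(N)])_+^2$, and~\eqref{eq:gap} finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cont}}

\begin{proof}
By Lemma~\ref{lem:weight}, it suffices to find a suitable $\epsilon$ with $\E[\epsilon(N)]\le F$. Put $t=L/\lambda$. We use the identity $\E[c^N]=e^{(\lambda+L)(c-1)}$, the fact that $U\ge0$ on $[a,b]$, and the interpolation bound of Lemma~\ref{lem:cheb} below.

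(a) The function $e^U=\prod_\phi(1+t\phi/M_\phi)^{s_\phi}$ is analytic on $E_\rho$, with modulus at most $(1+t)^B$. By Lemma~\ref{lem:cheb} with $\sigma=1$, we may take
\[
\epsilon(B)=\frac{4\rho^{-m}}{\rho-1}(1+t)^B .
\]
Since $t\le1$, we have $\E[(1+t)^N]=e^{L(1+t)}\le e^{2L}$, as required.

(b) Now $t\le1/3$. By the power series of the logarithm, $U$ is analytic on $E_\rho$ with $|U|\le V$, where $V=V(B)=-B\log(1-t)$. Lemma~\ref{lem:cheb} with $\sigma=\sqrt\rho$ gives $|I_mU-U|\le\eta_mV\le V$ on $E_{\sqrt\rho}$, so $|\exp(I_mU)|\le e^{2V}$ there. Applying the lemma to $\exp(I_mU)$ on $E_{\sqrt\rho}$, with $\sigma=1$, gives $|\tilde f-\exp(I_mU)|\le\eta_ke^{2V}$ on $[a,b]$. On that interval, then,
\[
|\tilde fe^{-U}-1|\ \le\ |\tilde f-e^{I_mU}|+|e^{I_mU-U}-1|\ \le\ \eta_ke^{2V(B)}+e^{\eta_mV(B)}-1\ =:\ \epsilon(B).
\]
Next,
\[
\E\big[e^{2V(N)}\big]=\E\big[(1-t)^{-2N}\big]=\exp\bigg(L\,\frac{(1+t)(2-t)}{(1-t)^2}\bigg)\le e^{6L}.
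\]
The map $y\mapsto y^{\eta_m/2}$ is concave, so $\E[e^{\eta_mV(N)}]\le e^{3L\eta_m}$. Hence $\E[\epsilon(N)]\le\eta_ke^{6L}+e^{3L\eta_m}-1\le F$.
\end{proof}

\section{Poisson-MH}

\subsection{Proof of Theorem~\ref{thm:mh}}

The reduction to the overlap $w$ below follows~\cite{wang,yw}. The comparison of $w$ with the affinity is Le Cam's inequality~\cite[Section~2.4]{tsy}.

\begin{proof}
Under $\pi$, accepted moves $(x,y)$ have density
\[
\sum_s\min\big(J(x,y)p_x(s),\,J(y,x)p_y(s)\big).
\]
This is symmetric, so the chain is reversible. It is also at least $w\cdot\min(J(x,y),J(y,x))$, where $w=\sum_s\min(p_x(s),p_y(s))\le1$. The second factor is the corresponding density for plain M-H.

The calculation giving~\eqref{eq:aff} applies to $p_x$ and $p_y$, because factors with $\phi(x)=\phi(y)$ contribute $1$. By Cauchy--Schwarz,
\[
\kappa\le\Big(\sum_s\sqrt{p_xp_y}\Big)^2\le\Big(\sum_s\min(p_x,p_y)\Big)\Big(\sum_s\max(p_x,p_y)\Big)=w(2-w).
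\]
So $w\ge1-\sqrt{1-\kappa}\ge\kappa/2$. Now apply~\eqref{eq:gap} and~\eqref{eq:kappa}.
\end{proof}

\section{Chebyshev Interpolants}

The following estimate is needed only for Theorem~\ref{thm:cont}. It is~\cite[Theorem~8.2]{tref} for $\sigma=1$ and~\cite[Lemma~1]{zd} for $\sigma>1$. We include the standard proof, writing $E_1=[a,b]$.

\begin{lemma}\label{lem:cheb}
If $g$ is analytic on $E_\rho$ with $|g|\le V$, and $1\le\sigma<\rho$, then on $E_\sigma$
\[
|I_mg-g|\le\frac{4V(\rho/\sigma)^{-m}}{\rho/\sigma-1}.
\]
\end{lemma}

\begin{proof}
Rescale so that $[a,b]=[-1,1]$. The Chebyshev polynomials satisfy $T_j((z+z^{-1})/2)=(z^j+z^{-j})/2$, so $|T_j|\le\sigma^j$ on $E_\sigma$. The function $g((z+z^{-1})/2)$ is analytic for $\rho^{-1}<|z|<\rho$ and invariant under $z\mapsto z^{-1}$. Its Laurent expansion and Cauchy's estimate give $g=\sum_{j\ge0}c_jT_j$ on $E_\rho$, with $|c_j|\le2V\rho^{-j}$.

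At the interpolation points, $T_j$ agrees with $T_{j'}$, where $0\le j'\le m$ and $j'\equiv\pm j\pmod{2m}$. Thus $I_mT_j=T_{j'}$, and on $E_\sigma$
\[
|I_mg-g|\le\sum_{j>m}|c_j|\,|T_{j'}-T_j|\le4V\sum_{j>m}(\sigma/\rho)^j=\frac{4V(\rho/\sigma)^{-m}}{\rho/\sigma-1}.\qedhere
\]
\end{proof}

\end{document}
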